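# TYPE 2 LOWER BOUNDS FOR THE LIPSCHITZ CONSTANT OF FINITELY SAMPLED DIVIDED DIFFERENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semi-local convergence theorem of Argyros, Argyros, Argyros and George requires a divided difference that is Lipschitz in one argument. We consider deterministic rules that compute a divided difference of an arbitrary smooth operator from its values and derivatives at a bounded number of adaptively chosen points. In a real Banach space without type 2, such as $C[0,1]$, every such rule violates this requirement for some smooth, nearly affine operator. For rules with $k$ prescribed nodes on the line through the two arguments, we find the exact order of the best Lipschitz constant in $\ell_p^N$. A weaker condition suffices for convergence, and one node satisfies it in every space.

**Key words:** *Banach space, divided difference, semi-local convergence, Rademacher type, lower bound*

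**2010 Mathematical Subject Classification:** *65J15, 65Y20, 46B07, 46B20*

## 1. Introduction

Throughout, $X$ and $Y$ are nonzero real Banach spaces, and $U(x,r)$ is the closed ball of radius $r>0$ about $x$. A divided difference of $F:\Omega\subset X\to Y$ is a family of bounded linear operators with $[x,y;F](x-y)=F(x)-F(y)$. In [1], the equation $F(x)=0$ is solved from initial points $x_0,y_0$ by the method

$$
\begin{aligned}
y_n&=x_n-B_n^{-1}F(x_n), & B_n&=[z_{n-1},x_n;F] && (n\geqslant1),\\
x_{n+1}&=x_n-A_n^{-1}F(x_n), & A_n&=[z_n,x_n;F] && (n\geqslant0),
\end{aligned}\tag{1}
$$

where $z_n=(x_n+y_n)/2$. The analysis there rests on the condition

$$\|A_0^{-1}([x,y;F]-[z,y;F])\|\leqslant L\|x-z\|. \tag{2}$$

This asks less than the two-argument conditions usual for secant-type methods [2], [15].

The constant $L$ depends on which divided difference is used, so we ask how far the result of [1] can be improved by a good choice. The mean $\int_0^1F'(y+t(x-y))\,dt$ satisfies (2) whenever $F'$ is Lipschitz, but it reads $F$ along a whole segment. We study rules that read $F$ at $x$, $y$ and $k$ further nodes. Let $T$ be the type 2 constant of $X$, and let $\kappa$ bound $\|F''\|$. With the definitions of Section 3, we prove the following.

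- For every deterministic rule, the worst-case value of $L/\kappa$ is at least $c(k)T^2$ with $c(k)>0$. The rule may be nonlinear, may choose its nodes adaptively, and may read all derivatives at them.
- If $X$ is separable and $T=\infty$, then for each such rule a single smooth operator violates (2) on every ball. This applies to $C[0,1]$ and to $L^p[0,1]$, $1\leqslant p<2$.
- For prescribed nodes on the line through $x$ and $y$, the lower bound improves to $T^2/(60(k+1))$. In $\ell_p^N$, the best value for these rules has exact order $1+\nu/k$, where $\nu=N^{2/p-1}$ for $p\leqslant2$ and $\nu=\min\{p,1+\ln N\}$ for $p>2$.

These losses come from condition (2) and not from the method. We observe that the majorizing sequence of [1] needs only the case $z=y$ of (2), and that one node gives this case with $L=3\kappa/4$ in every space. The lower bounds, which are our main contribution, measure what this change gains.

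Conditions like the case $z=y$ are familiar from consistent approximations [14], and Hernández and Rubio [9] allow discontinuous divided differences. The existence of divided differences is studied in [3], and their effect on the convergence order in [8]. The rule in our upper bounds adapts the discrete gradient of Gonzalez [7].

The closest geometric result known to us says that a space with a bump function having Lipschitz derivative admits a 2-uniformly smooth norm [6], [5]. It does not apply here, since a rule yields no bump function, and a general rule yields only a field of functionals on an irregular set. We combine the adversary argument of information-based complexity [17] with a second-moment estimate on the discrete cube.

Section 2 contains the convergence result and the upper bounds, Section 3 the lower bounds, and Section 4 two examples.

## 2. Semi-local convergence

Let $L_0,L,\eta>0$ and $s\geqslant0$. The majorizing sequence of [1] starts from $t_0=0$, $t_1=\eta$, $s_0=s$ and continues, for $n\geqslant1$, by

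$$
\begin{aligned}
c_n&=\tfrac L2\big(2(t_n-t_{n-1})+s_{n-1}-t_{n-1}\big)(t_n-t_{n-1}),\\
b_n&=1-\tfrac{L_0}2(t_{n-1}+s_{n-1}+2t_n+s),\qquad s_n=t_n+c_n/b_n,\\
a_n&=1-\tfrac{L_0}2(3t_n+s_n+s),\qquad t_{n+1}=t_n+c_n/a_n .
\end{aligned}\tag{3}
$$

If all $a_n,b_n$ are positive, then $\{t_n\}$ is nondecreasing and $t_n\leqslant s_n<2/L_0$. Hence $t_*=\lim t_n$ and $r_*=\sup(t_n+s_n)/2\geqslant t_*$ are finite.

A factor 2 is lost between formulas (20) and (21) of [1]. We therefore use the following test in place of Lemma 1 of that paper.

**Lemma 1.** *If $L(2\eta+s)+L_0(4\eta+s)\leqslant1$, then all $a_n,b_n$ are positive and $t_*\leqslant2\eta$.*

**Proof.** We show that $s_n-t_n$ and $t_{n+1}-t_n$ lie in $[0,2^{-n}\eta]$ for $n\geqslant1$. Suppose this holds for all smaller positive indices. Then $t_n\leqslant(2-2^{1-n})\eta$, $s_{n-1}\leqslant2\eta+s$, and $0\leqslant c_n\leqslant L(2\eta+s)2^{-n}\eta$. Moreover,
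$$b_n\geqslant1-L_0(4\eta+s)\geqslant L(2\eta+s).$$
This proves the claim for $s_n-t_n$. Thus $s_n\leqslant2\eta$, so $a_n$ has the same lower bound, and the claim for $t_{n+1}-t_n$ follows. □

The next theorem follows the argument of [1], with (2) weakened.

**Theorem 1.** *Let the following conditions hold.*

(i) *$F:\Omega\to Y$ is continuous and has a divided difference, $x_0,y_0\in\Omega$, $A_0$ is invertible, $\|x_1-x_0\|\leqslant\eta$ and $\|y_0-x_0\|\leqslant s$.*

(ii) *All $a_n,b_n$ in (3) are positive.*

(iii) *$U(x_0,r_*)\subset\Omega$.*

(iv) *$\|A_0^{-1}([x,y;F]-A_0)\|\leqslant L_0(\|x-z_0\|+\|y-x_0\|)$ for $x,y\in U(x_0,r_*)$.*

(v) *$\|A_0^{-1}([x,y;F]-[y,y;F])\|\leqslant L\|x-y\|$ for $x,y\in U(x_0,r_*)$.*

*Then method (1) is well defined, and $\{x_n\}$ converges to a zero $x_*$ of $F$ with $\|x_*-x_n\|\leqslant t_*-t_n$.*

**Proof.** We claim that
$$\|x_{n+1}-x_n\|\leqslant t_{n+1}-t_n,\qquad \|y_n-x_n\|\leqslant s_n-t_n.$$
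For $n=0$ this is (i). Assume it for indices below $n$. Then $x_{n-1},z_{n-1},x_n\in U(x_0,r_*)$ and $\|z_{n-1}-z_0\|\leqslant(t_{n-1}+s_{n-1}+s)/2$. By (iv) and the Neumann series, $B_n$ is invertible and $\|B_n^{-1}A_0\|\leqslant1/b_n$.

By (1),
$$F(x_n)=\big([x_n,x_{n-1};F]-[z_{n-1},x_{n-1};F]\big)(x_n-x_{n-1}).$$
Comparing both operators with $[x_{n-1},x_{n-1};F]$ by (v), we get
$$\|A_0^{-1}F(x_n)\|\leqslant L\big(\|x_n-x_{n-1}\|+\tfrac12\|y_{n-1}-x_{n-1}\|\big)\|x_n-x_{n-1}\|\leqslant c_n .$$
Hence $\|y_n-x_n\|\leqslant s_n-t_n$ and $z_n\in U(x_0,r_*)$. Now (iv) gives $\|A_n^{-1}A_0\|\leqslant1/a_n$ in the same way, which completes the induction.

Thus $\{x_n\}$ converges with the stated error bound. Its limit is a zero, because $c_n\to0$ and $F$ is continuous. □

We now construct divided differences with $k$ nodes. For $h=x-y\neq0$, choose $w(h)\in X^*$ with $w(h)(h)=1$, and put
$$Q=\frac1k\sum_{j=1}^kF'\Big(y+\frac{2j-1}{2k}h\Big),\qquad R=F(x)-F(y)-Qh,$$
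$$[x,y;F]v=Qv+w(h)(v)\,R,\qquad [y,y;F]=F'(y).\tag{4}$$

Write $\operatorname{lip}f(h)=\limsup_{h'\to h}\|f(h')-f(h)\|/\|h'-h\|$. A map on $X$ with $\operatorname{lip}f\leqslant\lambda$ everywhere is $\lambda$-Lipschitz.

**Proposition 1.** *Let $F:X\to X$ have a $\kappa$-Lipschitz derivative, $\kappa>0$.*

(a) *Choose $\|w(h)\|=1/\|h\|$ by the Hahn–Banach theorem. If $y_0=x_0$ and $F'(x_0)=I$, then (4) satisfies (iv) and (v) with $L_0=L=3\kappa/4$. In particular, (1) converges to a zero if $\kappa\|F(x_0)\|\leqslant2/9$.*

(b) *Let $|\cdot|$ be a norm with $\|h\|\leqslant|h|\leqslant D\|h\|$. Suppose the derivative $J$ of $|\cdot|^2/2$ exists and is $M$-Lipschitz from $X$ to $X^*$. Then (4) with $w(h)=J(h)/|h|^2$ is Lipschitz in $x$ with constant*
$$\kappa\Big(\frac12+D+\frac{M+2D^2}{4k}\Big).\tag{5}$$

**Proof.** The error estimate of the midpoint quadrature gives $\|R\|\leqslant\kappa\|h\|^2/(4k)$.

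(a) The rank-one term in (4) has norm at most $\kappa\|h\|/4$. Also,
$$\|Q-F'(y)\|\leqslant\tfrac\kappa2\|h\|,\qquad \|Q-I\|\leqslant\tfrac\kappa2(\|x-x_0\|+\|y-x_0\|).$$
This gives (iv) and (v). Apply Lemma 1 with $s=0$, and then Theorem 1.

(b) Fix $y$, and regard $Q$ and $R$ as functions of $h$. The map $Q$ is $\kappa/2$-Lipschitz. For $h\ne0$,
$$\operatorname{lip}R(h)\leqslant\|F'(y+h)-Q(h)\|+\tfrac\kappa2\|h\|\leqslant\kappa\|h\|.$$
We have $J(h)(h)=|h|^2$ and $\|J(h)\|\leqslant D|h|$. Therefore $\|w(h)\|\leqslant D/\|h\|$ and $\operatorname{lip}w(h)\leqslant(M+2D^2)/\|h\|^2$. The product rule gives the bound (5) at every $h\neq0$. The bound also holds at $h=0$, since the rank-one term has norm at most $\kappa D\|h\|/(4k)$. □

## 3. Lower bounds

We normalize $x_0=y_0=0$ and $\eta=1$. For $\kappa>0$, let $\mathcal F_\kappa$ be the class of $C^\infty$ operators $F:X\to X$ with
$$\|F(0)\|=1,\qquad F'(0)=I,\qquad \sup_x\|F''(x)\|\leqslant\kappa .$$
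Thus $\kappa$ is the Kantorovich parameter [10].

A *rule* assigns a divided difference to every $C^\infty$ operator on $X$. The *jet* of $F$ at $p$ is the sequence $(F(p),F'(p),F''(p),\dots)$. We consider two kinds of rules with $k\geqslant1$ nodes.

A **sampling rule** receives $x,y$ and the jets of $F$ at these points. It then reads the jets at $k$ further points of $X$, each chosen as a function of the data read so far. Its output $[x,y;F]$ is a function of all these data. The functions involved are arbitrary, and we extend them arbitrarily to data that come from no operator. We put $m=k$ if the nodes depend only on $x,y$, and $m=2^k$ otherwise.

A **collinear rule** has fixed real parameters $\tau_1,\dots,\tau_k$. For $x\neq y$, its output depends on $F$ only through the restrictions of $F$ to the balls of radius $\|x-y\|/(8(k+1))$ about $x$, $y$ and the points $y+\tau_j(x-y)$. It may therefore use any number of short finite differences near its nodes.

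Formula (4) is a rule of both kinds. For a given rule, let $L(F)\in[0,\infty]$ be the least constant such that
$$\|[x,y;F]-[z,y;F]\|\leqslant L(F)\|x-z\|\qquad\text{for }x,y,z\in U(0,\tfrac12),$$
and set
$$\Lambda=\kappa^{-1}\sup_{F\in\mathcal F_\kappa}L(F).$$

Fix $e\in X$ and $e^*\in X^*$ with $\|e\|=\|e^*\|=e^*(e)=1$. If $F\in\mathcal F_\kappa$ and $L(F)<\infty$, then
$$\|F(x)-F(0)-[0,0;F]x\|\leqslant L(F)\|x\|^2\qquad\text{on }U(0,\tfrac12),$$
so $[0,0;F]=I$. Applying this inequality to
$$F(x)=e+x+\tfrac\kappa2e^*(x)^2e\tag{6}$$
shows that $\Lambda\geqslant1/2$ for every rule.

For $v_1,\dots,v_n\in X$ and $\varepsilon$ uniformly distributed on $\{-1,1\}^n$, write
$$v_\varepsilon=\sum_i\varepsilon_iv_i,\qquad \sigma^2=\sum_i\|v_i\|^2 .$$
The type 2 constant $T\in[1,\infty]$ is the least constant with $\mathbb E\|v_\varepsilon\|^2\leqslant T^2\sigma^2$ for all finite families. The space has *type 2* if $T<\infty$.

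For a function $f$ on the cube, let $\partial_jf=\frac12(f|_{\varepsilon_j=1}-f|_{\varepsilon_j=-1})$. If $f$ is real, with Walsh expansion $f=\sum_B\hat f(B)\prod_{j\in B}\varepsilon_j$, then
$$\operatorname{Var}f\leqslant\sum_B|B|\hat f(B)^2=\sum_j\mathbb E(\partial_jf)^2.\tag{7}$$

The first lemma concerns a field of functionals defined on only half of the cube. We extend its scalar components by McShane's formula [12] and use the standard $L^2$ estimate for the discrete divergence (cf. [16]).

**Lemma 2.** *Let $S\subset\{-1,1\}^n$ satisfy $S=-S$ and $\mathbb P(S)\geqslant1/2$. Let $\varphi:\{v_\varepsilon:\varepsilon\in S\}\to X^*$ be $\lambda$-Lipschitz, with $\varphi(v)(v)=1$ on its domain. Then $\lambda\geqslant1/(3\sigma^2)$.*

**Proof.** On the whole cube, define
$$f_i(\varepsilon)=\min_{\varepsilon'\in S}\big(\varphi(v_{\varepsilon'})(v_i)+\lambda\|v_i\|\|v_\varepsilon-v_{\varepsilon'}\|\big).$$
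Then $|\partial_jf_i|\leqslant\lambda\|v_i\|\|v_j\|$. On $S$ we have $f_i(\varepsilon)=\varphi(v_\varepsilon)(v_i)$, and hence $\sum_i\varepsilon_if_i=1$.

Write $f_i=\mathbb Ef_i+u_i+\varepsilon_i\partial_if_i$, where $u_i$ collects the Walsh terms with $B\neq\emptyset$ and $i\notin B$. With $W=\sum_i\varepsilon_iu_i$,
$$\sum_i\varepsilon_if_i=\sum_i\varepsilon_i\,\mathbb Ef_i+W+\sum_i\partial_if_i.\tag{8}$$
The last sum is bounded by $\lambda\sigma^2$.

For $|A|\geqslant2$ we have $\hat W(A)=\sum_{i\in A}\hat f_i(A\setminus\{i\})$, and the other coefficients of $W$ vanish. By the Cauchy–Schwarz inequality and (7),
$$\mathbb EW^2\leqslant\sum_i\sum_{B\ne\emptyset}(|B|+1)\hat f_i(B)^2\leqslant2\sum_{i,j}\mathbb E(\partial_jf_i)^2\leqslant2\lambda^2\sigma^4 .$$

Integrate (8) over $S$. The linear term contributes zero, because $S=-S$. Therefore
$$\mathbb P(S)\leqslant\lambda\sigma^2\big(\sqrt{2\mathbb P(S)}+\mathbb P(S)\big)\leqslant3\lambda\sigma^2\,\mathbb P(S).\qquad\square$$

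Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals 0 near $(-\infty,0]$ and 1 near $[1,\infty)$, with $|\chi'|\leqslant3$ and $|\chi''|\leqslant5$. One is obtained by mollifying the two-piece quadratic transition on $[0.05,0.95]$.

Even if $X$ has no smooth bump function, a ball can be smoothly separated from finitely many points. We use the usual smoothing of a maximum [13].

**Lemma 3.** *Let $a\geqslant0$, $\delta>0$, $n\geqslant1$, and let $Z$ consist of at most $n$ points of norm at least $a+\delta$. There is a $C^\infty$ function $g:X\to[0,1]$, equal to 1 near $\{\|x\|\leqslant a\}$ and to 0 near $Z$, such that*
$$\|g''\|\leqslant\big(20+12\ln(1+n)\big)\delta^{-2}.$$
*Each $\|g^{(j)}\|$ is bounded in terms of $j,n,\delta$ only.*

**Proof.** For $p\in Z$, choose a functional $\xi_p$ of norm one with $\xi_p(p)=\|p\|$. Put $\beta=2\ln(1+n)/\delta$ and
$$u(x)=\beta^{-1}\ln\Big(1+\sum_{p\in Z}\exp(\beta\xi_p(x))\Big),\qquad g=\chi\Big(\frac{2(a+\delta-u)}\delta\Big).$$
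Since $u(x)\leqslant\|x\|+\delta/2$ everywhere and $u\geqslant a+\delta$ on $Z$, the function $g$ has the required values.

On unit vectors, $u^{(j)}$ is $\beta^{j-1}$ times a joint cumulant of $j$ random variables bounded by 1. This bounds all derivatives. In particular, $\|u'\|\leqslant1$ and $\|u''\|\leqslant\beta$, so $\|g''\|\leqslant20/\delta^2+6\beta/\delta$. □

Next we run a sampling rule on an operator that jumps across a sphere. For most arguments the nodes stay away from that sphere, and any two such runs are also runs on one smooth operator.

**Lemma 4.** *Fix a sampling rule. Let $G$ be a $C^\infty$ operator with $\|G''\|\leqslant K$. Let $y\in X$ and $r,\mu>0$, and let $Z_0$ be a finite set whose points are at distance at least $r$ from $y$. Suppose that $\mathbb E\|v_\varepsilon\|^2=1$ and $\sigma\leqslant1/10$.*

*Then there are distinct points $x,z\in U(y,3r/2)$, both of the form $y+rv_\varepsilon$, and a $C^\infty$ function $g:X\to[0,1]$ with the following properties.*

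(a) *$g=1$ near $y$, and $g=0$ near $Z_0$.*

(b) *$\|g''\|\leqslant2500\,m^2r^{-2}\ln(2m+3+|Z_0|)$, and each $\|g^{(j)}\|$ is bounded in terms of $j,m,r,|Z_0|$ only.*

(c) *The operator $F=G+\mu ge$ satisfies*
$$\|[x,y;F]-[z,y;F]\|\geqslant\Big(\frac{\mu}{3r^2\sigma^2}-\frac K2\Big)\|x-z\|.$$

**Proof.** Run the rule at a pair $(x,y)$, supplying the jet of $G+\mu e$ at $y$ and the jet of $G$ at $x$. At each further node, supply the jet of either of these two operators. Let $P(x)$ be the set of nodes that occur in any of these runs. There are at most $2^{j-1}$ possible $j$-th nodes, and only one if the nodes depend only on $x,y$. Hence $|P(x)|\leqslant m$.

Put $\delta=r/(10m)$ and consider the $5m$ disjoint shells
$$i\delta<\|p-y\|<(i+1)\delta,\qquad 0\leqslant i<5m.$$
For each $\varepsilon$, the set $P(y+rv_\varepsilon)\cup P(y-rv_\varepsilon)$ meets at most $2m$ of them. So we can fix a shell, with index $i$, that this set misses with probability at least $3/5$.

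By (7), $\operatorname{Var}\|v_\varepsilon\|\leqslant\sigma^2\leqslant0.01$. Thus $0.99\leqslant\mathbb E\|v_\varepsilon\|\leqslant1$, and Chebyshev's inequality gives $1/2\leqslant\|v_\varepsilon\|\leqslant3/2$ with probability at least $0.95$. Let $S$ be the set of those $\varepsilon$ for which this holds and the shell is missed. Then $S=-S$ and $\mathbb P(S)\geqslant1/2$.

Call a point $p$ *inner* if $\|p-y\|\leqslant i\delta$, and *outer* if $\|p-y\|\geqslant(i+1)\delta$. Let $x=y+rv_\varepsilon$ with $\varepsilon\in S$. Then $y$ is inner, $x$ is outer, and every point of $P(x)$ is inner or outer. Let $\Delta(x)$ be the output of the rule when it receives the jets of $G+\mu e$ at inner points and those of $G$ at outer points.

Take any two such points $x,z$. Apply Lemma 3, centered at $y$, with $a=i\delta$ and $n=2m+2+|Z_0|$, to the outer points of
$$P(x)\cup P(z)\cup\{x,z\}\cup Z_0.$$
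The resulting $g$ satisfies (a), and it satisfies (b) because $20<13\ln5$. By induction on the number of nodes read, both runs coincide with the true runs on $F=G+\mu ge$. Hence
$$\Delta(x)=[x,y;F],\qquad\Delta(z)=[z,y;F].\tag{9}$$
In particular, $\Delta(x)(x-y)=G(x)-G(y)-\mu e$. Note that $g$ depends on the pair $x,z$, whereas $\Delta$ does not.

The map $\bar G(x)=\int_0^1G'(y+t(x-y))\,dt$ is $K/2$-Lipschitz. For $x=y+rv_\varepsilon$ with $\varepsilon\in S$, define
$$\varphi(v_\varepsilon)=\frac r\mu\,e^*\circ\big(\bar G(x)-\Delta(x)\big).$$
Then $\varphi(v_\varepsilon)(v_\varepsilon)=1$. The domain of $\varphi$ is finite, so Lemma 2 provides distinct $x,z$ with
$$\|(\bar G-\Delta)(x)-(\bar G-\Delta)(z)\|\geqslant\frac{\mu}{3r^2\sigma^2}\|x-z\|.$$
Take the function $g$ that belongs to this pair. Then (9) gives (c). □

We can now prove the main estimates.

**Theorem 2.** *For every $\kappa>0$, the following bounds hold, also when $T=\infty$.*

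(a) *Every sampling rule with $k$ nodes satisfies*
$$\Lambda\geqslant\frac{T^2}{7500\,m^2\ln(2m+3)} .$$

(b) *Every collinear rule with $k$ nodes satisfies*
$$\Lambda\geqslant\frac{T^2}{60(k+1)} .$$

**Proof.** (a) For $T\leqslant10$, this follows from $\Lambda\geqslant1/2$. Otherwise, there are families with $\mathbb E\|v_\varepsilon\|^2=1$, $\sigma\leqslant1/10$ and $1/\sigma$ tending to $T$. Apply Lemma 4 with $y=0$, $r=1/3$, $Z_0=\emptyset$, $K=0$, and
$$\mu=\frac{\kappa r^2}{2500\,m^2\ln(2m+3)},\qquad G(x)=x+(1-\mu)e.$$
We obtain $F\in\mathcal F_\kappa$ and distinct $x,z\in U(0,\frac12)$ with
$$\|[x,0;F]-[z,0;F]\|\geqslant\frac{\kappa\,\|x-z\|}{7500\,m^2\ln(2m+3)\,\sigma^2}.\tag{10}$$
Letting $1/\sigma\to T$ proves (a).

(b) Assume $\Lambda<\infty$, and put $d=1/(8(k+1))$. Consider the closed intervals of radius $2d$ about $0,1,\tau_1,\dots,\tau_k$. Their complement in $[0,1]$ consists of at most $k+1$ intervals $(\alpha_i,\alpha_i+l_i)$, with $\sum l_i\geqslant1/2$. The function
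$$\psi(t)=\sum_i\frac{l_i^2}5\,\chi\Big(\frac{t-\alpha_i}{l_i}\Big)$$
is constant on each of the closed intervals. It satisfies $|\psi''|\leqslant1$, $\psi(0)=0$ and
$$H:=\psi(1)\geqslant\frac1{20(k+1)}.$$
For each $\xi\in X^*$ of norm one, the operator
$$F_\xi(p)=e+p+\tfrac\kappa4\psi(2\xi(p))\,e$$
belongs to $\mathcal F_\kappa$.

Set $\theta=d/\max\{1,|\tau_1|,\dots,|\tau_k|\}$. Let $\|u\|=1$ and $\xi(u)\geqslant1-\theta$. If $\tau\in\{0,1,\tau_1,\dots,\tau_k\}$ and $p\in U(\tau u/2,d/2)$, then $|2\xi(p)-\tau|\leqslant2d$. So, on the balls that the rule reads at $(u/2,0)$, the operator $F_\xi$ is the same for all such $\xi$. Consequently,
$$\varphi(u)=\frac2{\kappa H}\,e^*\circ\big([u/2,0;F_\xi]-I\big)$$
is well defined, and $\varphi(u)(u)=1$.

Put $\lambda=\Lambda/H$. Since $[0,0;F_\xi]=I$, we have $\|\varphi(u)\|\leqslant\lambda$. If $u,u'$ are unit vectors with $\|u-u'\|\leqslant\theta$, then a functional norming $u$ serves for both. In that case $\|\varphi(u)-\varphi(u')\|\leqslant\lambda\|u-u'\|$.

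Define $\Phi(v)=\|v\|\varphi(v/\|v\|)$ and $\Phi(0)=0$. The map $v\mapsto v/\|v\|$ has pointwise Lipschitz constant at most $2/\|v\|$, so $\operatorname{lip}\Phi\leqslant3\lambda$ everywhere. Since $\Phi(v)(v)=\|v\|^2$, every finite family satisfies
$$\mathbb E\|v_\varepsilon\|^2=\sum_i\mathbb E\,\varepsilon_i\Phi(v_\varepsilon)(v_i)=\sum_i\mathbb E\,\partial_i\big[\Phi(v_\varepsilon)(v_i)\big]\leqslant3\lambda\sigma^2 .$$
Thus $T^2\leqslant3\Lambda/H\leqslant60(k+1)\Lambda$. □

When $T=\infty$, the failure occurs for a single operator.

**Theorem 3.** *Suppose that $X$ does not have type 2. For every sampling rule and every $\kappa>0$, there is $F\in\mathcal F_\kappa$ such that (2) fails on every ball centered at 0, whatever the constant $L$ and the invertible operator $A_0$. If $X$ is separable, $F$ can be chosen so that (2) fails on every ball.*

**Proof.** Let $\{q_l\}$ be a dense sequence if $X$ is separable, and let $q_l=0$ otherwise. Start from $F_0(x)=e+x$ and $Z_0=\{0\}$. Suppose that $F_{l-1}$ and a finite set $Z_{l-1}$ have been constructed, with $\|F_{l-1}''\|\leqslant(1-2^{1-l})\kappa$. We make the following choices in order.

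1. Take $y^{(l)}\in U(q_l,1/l)\setminus Z_{l-1}$, and take $0<r\leqslant\min\{1/l,\operatorname{dist}(y^{(l)},Z_{l-1})\}$.
2. Take $\mu>0$ so small that the bounds of Lemma 4(b) guarantee $\mu\|g^{(j)}\|\leqslant2^{-l}\kappa$ for $0\leqslant j\leqslant l+1$. These bounds do not depend on the vectors $v_i$.
3. Using $T=\infty$, take a family with $\mathbb E\|v_\varepsilon\|^2=1$, $\sigma\leqslant1/10$ and $\mu/(3r^2\sigma^2)\geqslant l+\kappa/2$.

Lemma 4, applied to $F_{l-1}$ and $Z_{l-1}$, gives $F_l=F_{l-1}+\mu ge$ and distinct $x^{(l)},z^{(l)}\in U(q_l,3/l)$ with
$$\|[x^{(l)},y^{(l)};F_l]-[z^{(l)},y^{(l)};F_l]\|\geqslant l\,\|x^{(l)}-z^{(l)}\|.\tag{11}$$
Form $Z_l$ by adding to $Z_{l-1}$ the points $x^{(l)},y^{(l)},z^{(l)}$ and the nodes used for these two divided differences.

The series $\sum(F_l-F_{l-1})$ converges uniformly, together with each of its derivatives. So $F=\lim F_l$ is $C^\infty$ and $\|F''\|\leqslant\kappa$. Each term after the $l$-th has zero jet on $Z_l$, so $F$ and $F_l$ have the same jets there.

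For $l=0$, this shows that $F\in\mathcal F_\kappa$. For $l\geqslant1$, it shows that (11) holds with $F$ in place of $F_l$. Each ball in the statement contains $U(q_l,3/l)$ for infinitely many $l$. □

We turn to the sharpness of Theorem 2.

**Theorem 4.** (a) *Let $X=\ell_p^N$ with $N\geqslant2$, and put*
$$\nu=N^{2/p-1}\quad(1\leqslant p\leqslant2),\qquad \nu=\min\{p,1+\ln N\}\quad(2<p\leqslant\infty).$$
*There are absolute constants $c,C>0$ such that, for all $\kappa>0$ and $k\geqslant1$,*
$$c\Big(1+\frac\nu k\Big)\leqslant\inf\Lambda\leqslant C\Big(1+\frac\nu k\Big),$$
*where the infimum is over collinear rules with $k$ nodes. The infimum over sampling rules with $k$ nodes lies between $c(k)\nu$ and $2C\nu$, where $c(k)>0$ depends only on $k$.*

(b) *A Banach lattice admits a sampling or collinear rule with $\Lambda<\infty$ if and only if it has type 2. In that case one node suffices.*

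**Proof.** (a) In view of Theorem 2 and $\Lambda\geqslant1/2$, the lower bounds follow once $T^2$ is at least an absolute multiple of $\nu$. For $p\leqslant2$, the unit vector basis gives $T^2\geqslant\nu$.

For $p>2$, let $n=\lfloor\min\{p,\log_2N\}\rfloor$. Let $v_i$ be the $i$-th coordinate function on $\{-1,1\}^n$, regarded as a vector with $2^n\leqslant N$ entries. Then $\|v_i\|_p=2^{n/p}\leqslant2$ and $\|v_\varepsilon\|_p\geqslant n$. Hence $T^2\geqslant n/4$, which suffices.

For the upper bounds, we apply (5) with $D\leqslant3$ and $M\leqslant9\nu$. If $p>2$, take $|h|=\|h\|_q$ with $q=\min\{p,2+\ln N\}$. Then $\|h\|_p\leqslant|h|\leqslant3\|h\|_p$. By Hölder's inequality, the second derivative of $\|\cdot\|_q^2/2$ at a nonzero point, in the direction $v$, lies in $[0,(q-1)\|v\|_q^2]$. So $M=9(q-1)\leqslant9\nu$ is admissible.

If $p\leqslant2$, take the norm given by
$$|h|^2=2\min_u\big(\|h-u\|_p^2+\nu\|u\|_2^2\big).$$
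Since $\|u\|_p^2\leqslant\nu\|u\|_2^2$, we have $\|h\|_p\leqslant|h|\leqslant\sqrt2\,\|h\|_p$. The function $|\cdot|^2/2$ is a Moreau envelope of a convex function, so its gradient is $2\nu$-Lipschitz in the Euclidean norm [4, Chapter 12]. For the conjugate exponent $p'$ we have $\|\cdot\|_{p'}\leqslant\|\cdot\|_2\leqslant\|\cdot\|_p$, so $M=2\nu$ is admissible.

(b) Necessity follows from Theorem 2. A Banach lattice of type 2 has an equivalent norm whose modulus of smoothness is of power type 2 [11, Section 1.f]. The square of such a norm has a Lipschitz derivative [5, Chapter IV], [18]. Proposition 1(b) with $k=1$ completes the proof. □

Replacing (2) by a Hölder or uniform continuity condition does not, in general, remove the obstruction.

**Proposition 2.** *Let $X=L^p[0,1]$ with $1\leqslant p<2$, or let $X=C[0,1]$ and $p=1$. For a sampling rule with $k$ nodes, let*
$$\omega(t)=\sup\big\{\|[x,0;F]-[z,0;F]\|:\ F\in\mathcal F_\kappa,\ x,z\in U(0,\tfrac12),\ \|x-z\|\leqslant t\big\}.$$
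*Then $\omega(t)\geqslant c(k,p)\,\kappa\,t^{p-1}$ for all small $t>0$, with $c(k,p)>0$. In particular, $\omega(t)$ does not tend to zero in $C[0,1]$ or $L^1[0,1]$.*

**Proof.** Put $n=\lfloor(2/(3t))^p\rfloor$. The space $X$ contains $\ell_p^n$ isometrically. Let $v_i$ be its basis vectors multiplied by $n^{-1/p}$. Then $\|v_\varepsilon\|=1$ and $\sigma^{-2}=n^{2/p-1}$, which exceeds 100 for small $t$.

The points in (10) satisfy $\|x-z\|\geqslant\frac23n^{-1/p}\geqslant t$. Divide the segment between them into at most $2\|x-z\|/t$ pieces of length at most $t$. Then (10) gives $\omega(t)\geqslant c(k)\,\kappa\,t\,n^{2/p-1}$, and the claim follows. □

**Remark 1.** Suppose the hypotheses of [1, Theorem 1] hold for some $F\in\mathcal F_\kappa$, with $x_0=y_0=0$ and $s=0$. Then $A_0=I$ and $\eta\geqslant1$. Criterion (8) of [1] forces $L_0\eta<1$ and $L\eta<1$. The set on which (2) is assumed there then contains $U(0,\frac12)$, so $L(F)<1$. Hence that theorem covers the whole class $\mathcal F_\kappa$ only if
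$$\kappa\leqslant1/\Lambda.\tag{12}$$
For collinear rules in $\ell_p^N$, this limits $\kappa$ to order $\min\{1,k/\nu\}$. In a space without type 2, no $\kappa>0$ is covered by a rule of either kind.

In contrast, Proposition 1(a) covers $\kappa\leqslant2/9$ in every space with one node. No convergence theorem can cover any $\kappa>1/2$, since (6) then has no zero.

**Remark 2.** The lower bounds concern rules that must work for all smooth operators. They do not apply to formulas for special classes of equations. They also give nothing when the number of nodes is comparable to the dimension, as for the componentwise divided difference. For general sampling rules, we do not claim that the dependence on $k$ is sharp.

## 4. Numerical Examples

**Example 1.** Let $X=\ell_p^N$. In (4), take $k=1$ and $\|w(h)\|=1/\|h\|$. Replace $Q$ by the forward difference Jacobian at the midpoint $\bar x=(x+y)/2$, with step $\|h\|/(16N)$. This is a collinear rule with one node. For $x\neq y$, it uses $N+3$ values of $F$ and no derivatives.

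For $F\in\mathcal F_\kappa$, each column of $Q$ has error at most $\kappa\|h\|/(32N)$. Hence
$$\|Q-F'(\bar x)\|\leqslant\tfrac1{32}\kappa\|h\|,\qquad\|R\|\leqslant\tfrac9{32}\kappa\|h\|^2 .$$
Conditions (iv) and (v) therefore hold at $x_0=y_0=0$ with $L_0=L=13\kappa/16$. By Lemma 1 and Theorem 1, method (1) converges for every $F\in\mathcal F_{0.2}$, for all $p$ and $N$.

Now take $p=1$ and $N=10^6$. By Theorem 2(b) and (12), the theorem of [1] can cover $\mathcal F_\kappa$ only for $\kappa\leqslant1.2\cdot10^{-4}$, whichever one-node collinear rule is used. To cover $\mathcal F_{0.2}$, it would need a collinear rule with at least $3333$ nodes.

**Example 2.** Let $X=C[0,1]$, and use the rule of Proposition 1(a) with $k=1$. Let $F\in\mathcal F_{2/9}$ be the operator given by Theorem 3. Condition (2) fails on every ball, so the theorem of [1] applies to no initial pair with $F(x_0)\neq0$. Nevertheless, method (1), started at $x_0=y_0=0$, converges to a zero of $F$ in $U(0,2)$.

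## References

[1] Argyros G., Argyros M., Argyros I. K., George S. *Semi-local convergence of a derivative-free method for solving equations.* Probl. Anal. Issues Anal., 2021. DOI: 10.15393/j3.art.2021.9230

[2] Argyros I. K., Hilout S. *Weaker convergence conditions for the secant method.* Appl. Math., 2014, vol. 59, pp. 265–284.

[3] Balázs M., Goldner G. *On existence of divided differences in linear spaces.* Rev. Anal. Numér. Théor. Approx., 1973, vol. 2, pp. 5–9.

[4] Bauschke H. H., Combettes P. L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces.* Springer, New York, 2011.

[5] Deville R., Godefroy G., Zizler V. *Smoothness and Renormings in Banach Spaces.* Longman, Harlow, 1993.

[6] Fabian M., Whitfield J. H. M., Zizler V. *Norms with locally Lipschitzian derivatives.* Israel J. Math., 1983, vol. 44, pp. 262–276.

[7] Gonzalez O. *Time integration and discrete Hamiltonian systems.* J. Nonlinear Sci., 1996, vol. 6, pp. 449–467.

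[8] Grau-Sánchez M., Noguera M., Amat S. *On the approximation of derivatives using divided difference operators preserving the local convergence order of iterative methods.* arXiv:1110.2281.

[9] Hernández M. A., Rubio M. J. *A uniparametric family of iterative processes for solving nondifferentiable equations.* J. Math. Anal. Appl., 2002, vol. 275, pp. 821–834.

[10] Kantorovich L. V., Akilov G. P. *Functional Analysis.* Pergamon, Oxford, 1982.

[11] Lindenstrauss J., Tzafriri L. *Classical Banach Spaces II. Function Spaces.* Springer, Berlin, 1979.

[12] McShane E. J. *Extension of range of functions.* Bull. Amer. Math. Soc., 1934, vol. 40, pp. 837–842.

[13] Nesterov Yu. *Smooth minimization of non-smooth functions.* Math. Program., 2005, vol. 103, pp. 127–152.

[14] Ortega J. M., Rheinboldt W. C. *Iterative Solution of Nonlinear Equations in Several Variables.* Academic Press, New York, 1970.

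[15] Potra F. A., Pták V. *Nondiscrete Induction and Iterative Processes.* Pitman, Boston, 1984.

[16] Privault N. *Stochastic analysis of Bernoulli processes.* Probab. Surv., 2008, vol. 5, pp. 435–483.

[17] Traub J. F., Wasilkowski G. W., Woźniakowski H. *Information-Based Complexity.* Academic Press, New York, 1988.

[18] Zemek M. *Strong monotonicity and Lipschitz-continuity of the duality mapping.* Acta Univ. Carolin. Math. Phys., 1991, vol. 32, no. 2, pp. 61–64.
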